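# Enclosing Safe Expert Demonstrations with Reverse Nearest Neighbors: A Dimension-Free Threshold at ln 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a control barrier function from safe demonstrations requires states that are labeled unsafe. Lindemann et al. create them by relabeling the demonstrations that have at most $\eta$ reverse $k$-nearest neighbors. We ask when these labels enclose the data without invading it. We consider $N\to\infty$ states from independent rollouts of bounded length on a bounded $C^1$ domain, with a continuous density that may vanish like a power of the distance to the boundary. For $\ln N\ll k\ll N$, we prove that the rule $\eta=\tau k$ succeeds on all such data, in all dimensions and norms, if and only if $\ln 2\le\tau<1$. The proof rests on a geometric inequality for monotone densities on a half-space. We also show that labeling a fixed percentage of the data fails on independent uniform samples for every $k=o(N)$. Finally, under a Lipschitz bound and a margin condition, we show that with a correct threshold every feasible solution of the learning problem certifies safety with high probability.

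## 1 Introduction

A careful driver produces many examples of safe states and no unsafe ones. A control barrier function (CBF), however, has to be negative somewhere. To certify that the car stays in the region covered by the data, it has to be negative on a closed layer around that region.

Lindemann, Robey, Jiang, Das, Tu, and Matni [1] learn robust output control barrier functions (ROCBFs) from safe demonstrations. Their guarantees assume that a fine net of such a layer is given. Their algorithm instead counts how often each demonstration is among the $k$ nearest neighbors of the others, and declares those with low counts unsafe. Their experiments use $k=200$ and relabel 40 percent of the data.

No guarantee is given for this step, and it can fail in two ways. A gap in the labels lets the learned safe set leak out of the data, while interior labels can erase it. In this paper, we determine how to choose the threshold so that neither happens.

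### 1.1 Related Work

**Learning CBFs:** The CBF condition that we use is from [2], and its measurement-robust form is from [3]. The Lipschitz and covering arguments that certify a CBF learned from demonstrations are due to [4] and [1]. We reuse them in the proof of Theorem 4. Peripheral demonstrations are also relabeled in [5], by kernel density estimation.

**Reverse nearest neighbors:** Boundary detection by reverse neighbor counts is the BORDER method of Xia et al. [6]. The same counts underlie the study of hubness [7]. Lin, Ding, and Han [8] show that their normalized two-sample version estimates a density ratio almost everywhere. Lemma 2(a) below is a one-sample analogue. At the boundary, the count has been described as roughly half of its interior value [9]. We know of no earlier consistency theorem for BORDER, and we show that the threshold $k/2$ can miss the entire boundary.

**Boundary detection with guarantees:** Other detectors are analyzed in [9]–[11], for independent samples whose density is bounded away from zero and for boundaries smoother than $C^1$. Under those assumptions, [9] and [10] can locate the boundary more finely than we do. Hickok et al. [12] prove concentration bounds for a hyperplane score on uniform balls and half-balls. They also report poor performance of BORDER on a nonuniform sample. Our guarantee allows nonuniform and vanishing densities, dependence within rollouts, and any norm.

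### 1.2 Contributions

We first prove that, for a monotone density on a half-space, the reverse neighborhood of a boundary point has less than $\ln2$ times the mass of an ordinary neighborhood. The constant is optimal. We deduce that $[\ln2,1)$ is exactly the range of ratios $\eta/k$ that work for all data in our model. We also show that the required logarithmic growth of $k$ is optimal up to a constant, and that a fixed percentage can label the wrong points. Finally, we prove a safety guarantee in which the unsafe dataset is computed from the demonstrations. Our statistical results concern $N\to\infty$ in a fixed dimension.

## 2 Background and Problem Formulation

Let $n\ge2$. Fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_\star$ and closed balls $\mathcal B_t(x)$. The Euclidean norm is $|\cdot|$.

Consider the system $\dot x=F(x,t)+G(x,t)u$ with input $u\in\mathcal U$, output $y=Y(x)$, and geometric safe set $\mathcal S$. We are given locally Lipschitz models $\hat F(x),\hat G(x)$ with error bounds $\Delta_F(x),\Delta_G(x)$, the latter in the induced norm. We are also given an estimator with $\|\hat X(Y(x))-x\|\le\Delta_X$. The demonstrations $(y_i,u_i)$, $i\le N$, yield the datapoints $x_i:=\hat X(y_i)$.

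**Assumption 1.** The datapoints form independent groups, called rollouts, of at most $T$ points each, where $T$ is fixed. The average of the laws of $x_1,\dots,x_N$ is a fixed measure $\mu$.

**Assumption 2.** The measure $\mu$ is carried by a bounded open set $\Omega$ that is locally the region above a $C^1$ graph. With $d(x):=\operatorname{dist}(x,\mathbb R^n\setminus\Omega)$, its density on $\Omega$ is $p(x)=p_0(x)w(d(x))$. Here $p_0$ is continuous and positive on $\overline\Omega$, and $w>0$ satisfies, for some $\beta\ge0$,
$$1\le w(t)/w(s)\le(t/s)^\beta\qquad\text{for }0<s\le t .$$

The choice $w(t)=t^\beta$ describes an expert who rarely approaches the boundary. The algorithm does not know $\Omega$, $p_0$, or $w$.

Let $R_i$ be the number of $j\ne i$ for which $x_i$ is among the $k$ nearest neighbors of $x_j$. A point is not its own neighbor, and ties are broken arbitrarily. The unsafe labeled dataset is
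$$Z_{\mathcal N}:=\{x_i\mid R_i\le\eta\}.$$
The *ratio rule* sets $\eta:=\tau k$. The *quota rule* takes the smallest integer $\eta$ that labels at least $\xi N$ points, for a fixed $\xi\in(0,1)$.

**Definition 1.** The set $Z_{\mathcal N}$ *encloses* $\Omega$ if its Hausdorff distance to $\partial\Omega$ tends to zero in probability. It *fills* $\Omega$ if $\sup_{x\in\Omega}\operatorname{dist}(x,Z_{\mathcal N})$ tends to zero in probability.

**Problem 1.** Under Assumptions 1 and 2, determine $k$ and $\eta$ so that $Z_{\mathcal N}$ encloses $\Omega$ and a barrier function learned from these labels certifies safety.

All proofs are given in the appendices.

## 3 Reverse Neighbors of a Boundary Point

For a measure $\nu$ and a mass $m>0$, define the *reverse neighborhood*
$$V_\nu(x,m):=\{y\mid \nu(\mathcal B_{\|y-x\|}(y))\le m\}.$$
We will see that $R_i$ is close to $N\mu(V_\mu(x_i,k/N))$. Near $\partial\Omega$, a magnified copy of $\mu$ resembles a *monotone half-space measure*. By this we mean a measure with density $w(\langle e,y\rangle)$, where $\|e\|_\star=1$ and $w$ is any function that vanishes on $(-\infty,0]$ and is positive, finite, and nondecreasing on $(0,\infty)$.

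**Theorem 1.** For every dimension, every norm, every monotone half-space measure $\nu$, and every $m>0$,
$$\nu(V_\nu(0,m))<m\ln2 .$$

A boundary point loses half of its surroundings. The remaining points, however, must reach farther to collect their own neighbors. Theorem 1 limits how much the second effect can offset the first.

We next show that the constant is optimal. Let $Z$ be uniform in the Euclidean unit ball, let $\Theta:=Z/|Z|$, and let $\Psi$ be the distribution function of $Z_1$. Define
$$c_n:=\mathbb E\big[\mathbf 1\{\Theta_1>0\}/\Psi(\Theta_1)\big].$$
For instance, $c_3=\frac13+\frac49\ln2\approx0.641$.

**Proposition 1.** Let the norm be Euclidean, and let $\nu$ have constant density on a half-space. Then $\nu(V_\nu(z,m))\ge c_nm$ for every $z$ in the closed half-space, with equality on its boundary. Moreover, $\frac12<c_n<\ln2$, and $c_n\to\ln2$ as $n\to\infty$.

## 4 Labeling Expert Demonstrations

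### 4.1 Conditions guaranteeing enclosure

Set $m:=k/N$, and define the length $r$ by $r^nw(r)=m$. For $w(t)=t^\beta$, this is $r=(k/N)^{1/(n+\beta)}$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and use the ratio rule with $\tau\in[\ln2,1)$. There are constants $K,a,A>0$ with the following property. If $k\ge KT\ln N$ and $k/N\to0$, then for all large $N$, with probability at least $1-1/N$:

1. Every datapoint with $d(x_i)\le ar$ is in $Z_{\mathcal N}$.
2. No datapoint with $d(x_i)\ge Ar$ is in $Z_{\mathcal N}$.
3. Every point of $\partial\Omega$ is within $Ar$ of $Z_{\mathcal N}$, and every point of $\overline\Omega$ is within $Ar$ of a datapoint.

If $\tau>\ln2$, then $K$ depends only on $\tau$. In that case $Z_{\mathcal N}$ also encloses $\Omega$ when the graphs in Assumption 2 are merely Lipschitz.

The labels thus form a net of the boundary and stay within a thin layer. The last statement covers domains such as boxes, although without a rate.

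### 4.2 Necessity of the conditions

**Theorem 3.** Let the norm be Euclidean, let the $x_i$ be independent and uniform on a domain $\Omega$ as in Assumption 2, and let $k/N\to0$.

(a) Suppose that $k/\ln N\to\infty$, and use the ratio rule. If $\tau<c_n$, then $Z_{\mathcal N}$ is empty with probability tending to one. If $c_n<\tau<1$, then $Z_{\mathcal N}$ encloses $\Omega$.

(b) The set $Z_{\mathcal N}$ fills $\Omega$ in each of the following cases:

1. $\eta\ge k$, $k/\ln N\to\infty$, and $k=o(N^{1/(n+1)})$.
2. $\eta\ge0$ is arbitrary and $k\le c\ln N$, for a sufficiently small constant $c>0$.
3. The quota rule is used, with any $\xi\in(0,1)$.

Since $c_n\to\ln2$, Theorems 2 and 3 give the following characterization.

**Corollary 1.** The ratio rule encloses $\Omega$ for all $n\ge2$, all norms, all data satisfying Assumptions 1 and 2, and all $k$ with $\ln N\ll k\ll N$, if and only if $\ln2\le\tau<1$.

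One might hope that a quota does better on peaked data by trimming the tails. It can do the opposite.

**Proposition 2.** Let Assumption 1 hold and let the norm be Euclidean. Let $\mu$ be the standard Gaussian conditioned on $|x|<b$, where $(n-2)b^2\le2n$. Suppose that $m\to0$ and $km^{4/n}/\ln N\to\infty$. Define $b_\xi$ by $\mu(\mathcal B_{b_\xi}(0))=\xi$. For every $\epsilon>0$, with probability tending to one, the quota rule labels every datapoint with $|x_i|\le b_\xi-\epsilon$ and none with $b_\xi+\epsilon\le|x_i|\le b-\epsilon$.

In this setting, a quota of 40 percent asymptotically declares the *innermost* 40 percent of the demonstrations unsafe.

## 5 Algorithmic Implementation

Theorem 2 suggests keeping the counts computed in [1, Algorithm 2] and changing only the hyperparameters. For example, $k=\lceil\ln^2N\rceil$ and $\eta=0.85k$ meet its conditions for large $N$.

We now state what is learned from these labels. For a locally Lipschitz extended class $\mathcal K$ function $\alpha$ and a fixed $L>0$, define, following [1],
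$$B(x,u):=\langle\nabla h(x),\hat F(x)+\hat G(x)u\rangle+\alpha(h(x))-\|\nabla h(x)\|_\star\big(\Delta_F(x)+\Delta_G(x)\|u\|\big)$$
and $q(x,u):=B(x,u)-L\Delta_X$.

Call a $C^2$ function $h$ *regular* if $h$ and all $B(\cdot,u)$, $u\in\mathcal U$, are $L$-Lipschitz on $\overline\Omega\oplus\mathcal B_{\Delta_X}(0)$. Fix positive margins and a buffer width $\sigma>0$. A regular $h$ is *feasible* if
$$\begin{aligned}
h(x_i)&\ge\gamma_{\rm safe}&&\text{whenever }\operatorname{dist}(x_i,Z_{\mathcal N})\ge\sigma,\\
h(x_i)&\le-\gamma_{\rm unsafe}&&\text{whenever }x_i\in Z_{\mathcal N},\\
q(x_i,u_i)&\ge\gamma_{\rm dyn}&&\text{for all }i.
\end{aligned}$$
The learned safe set is $\mathcal C:=\{x\in\overline\Omega\mid h(x)\ge0\}$.

**Theorem 4.** In the $C^1$ setting of Theorem 2, let $\Omega\subseteq\mathcal S$ and $\gamma_{\rm dyn}>L\Delta_X$. For large $N$, with probability at least $1-1/N$, every feasible $h$ has the following properties.

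(a) $\{d\ge\sigma+2Ar\}\subseteq\mathcal C\subseteq\{d\ge\gamma_{\rm unsafe}/(2L)\}\subseteq\mathcal S$.

(b) For each $x\in\Omega$, some $u\in\mathcal U$ satisfies $q(\hat X(Y(x)),u)\ge0$. Every solution that starts in $\mathcal C$ and uses such inputs while in $\Omega$ remains in $\mathcal C$.

On the same event, a regular $h$ that satisfies the constraints on $q$ is feasible whenever $h\le-2\gamma_{\rm unsafe}$ on $\partial\Omega$ and $h\ge\gamma_{\rm safe}$ on $\{d\ge\sigma/2\}$.

Both failures in Theorem 3 carry over to the learned function. If $Z_{\mathcal N}$ is empty and $\alpha$ is the identity, then any large constant is feasible, and the resulting filter accepts every input. If $Z_{\mathcal N}$ fills $\Omega$, then with probability tending to one all of $\overline\Omega$ is closer than $\gamma_{\rm unsafe}/L$ to a label. Every feasible $h$ then has $\mathcal C=\emptyset$.

## 6 Example

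Let $\dot x=u$ with no model or estimation error. Let $\Omega$ be the open Euclidean unit ball, let $\mathcal S=\mathcal U=\overline\Omega$, and let the expert use $u=-x$. Take $\alpha$ to be the identity, $L=4$, $\sigma=1/2$, and all margins equal to $0.1$. The function $h(x)=0.8-|x|^2$ is regular and has $B(x,-x)=0.8+|x|^2$. It therefore passes the feasibility test in Theorem 4.

For independent uniform states and $k=\lceil\ln^2N\rceil$, the following hold with probability tending to one.

| Threshold | Outcome |
|---|---|
| $\eta=k/2$ | Nothing is labeled. The function $h\equiv1$ is feasible and lets the system leave $\mathcal S$. |
| $\eta=0.85k$ | A feasible $h$ exists. Each one certifies a safe set containing $\mathcal B_{0.49}(0)$. |
| 40 percent quota | Every feasible $h$ has an empty safe set. |

The second row also holds for trajectory data. Start each rollout uniformly in $\Omega$, and record it at $T$ independent uniform times in $[0,1]$. The density is then proportional to $\min\{\mathrm e^n,|x|^{-n}\}-1$. It vanishes linearly at $\partial\Omega$, and Assumption 2 holds with $w(t)=t$.

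## 7 Conclusion and Summary

We analyzed the step that turns safe demonstrations into unsafe labels. Under our sampling model, the ratios $\eta/k$ that work in all dimensions are exactly those in $[\ln2,1)$. With these labels, the covering argument of [1] applies without a separately supplied unsafe dataset. A fixed quota, in contrast, can erase the safe set.

Only the threshold is dimension-free: the sample size at which the guarantees begin depends on the dimension and the data. The negative results concern hard constraints and large samples. They do not contradict the experiments in [1], which solve a penalized problem on a finite dataset.

## Appendix

### A Proof of Theorem 1

Let $f$ be the density of the image of Lebesgue measure on $\mathcal B_1(0)$ under $\langle e,\cdot\rangle$, given by the volumes of parallel sections. It is even, positive on $(-1,1)$, and zero outside $[-1,1]$. By the Brunn–Minkowski inequality it is log-concave, hence nonincreasing on $[0,\infty)$. Put $f_\ell(t):=\ell^{n-1}f(t/\ell)$.

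If $\langle e,y\rangle=t\ge0$, then
$$\nu(\mathcal B_\ell(y))=M(t,\ell):=\int_0^\infty w(u)f_\ell(u-t)\,du .$$
The function $M$ is continuous, nondecreasing in $t$, and strictly increasing in $\ell$ from $0$ to $\infty$. Hence $M(t,\ell(t))=m$ defines a positive, continuous, nonincreasing function $\ell(t)$. Let $t_*$ solve $\ell(t_*)=t_*$. At height $t$, the set $V:=V_\nu(0,m)$ is given by $\|y\|\le\ell(t)$, so
$$\frac{\nu(V)}m=\int_0^{t_*}\frac{w(t)f_{\ell(t)}(t)}{M(t,\ell(t))}\,dt. \tag{1}$$
Define
$$W_\ell(t):=\int_0^twf_\ell,\qquad H_\ell(t):=W_\ell(\infty)+W_\ell(t),\qquad P_\ell(t):=\frac{W_\ell(t)}{W_\ell(\infty)}.$$

*Step 1: the denominator.* For $0<u<t$, monotonicity gives
$$\big(w(u)-w(t-u)\big)\big(f_\ell(t-u)-f_\ell(u)\big)\ge0.$$
Integrating yields $\int_0^tw(u)f_\ell(t-u)\,du\ge W_\ell(t)$. Splitting the integral for $M$ at $u=t$, we obtain
$$M(t,\ell)\ge H_\ell(t)+\int_0^\infty\big(w(u+t)-w(u)\big)f_\ell(u)\,du\ge H_\ell(t). \tag{2}$$

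*Step 2: $P_\ell(t)$ is nonincreasing in $\ell$.* Let $\ell'<\ell$. Since $-\ln f$ is convex and nondecreasing on $[0,\infty)$, the ratio $f_{\ell'}/f_\ell$ is nonincreasing on $[0,\ell)$. Reweighting a probability density by a nonincreasing factor increases its distribution function. Thus $P_{\ell'}\ge P_\ell$.

*Step 3: telescoping.* Let $I$ be the integral in (1) with $M(t,\ell(t))$ replaced by $H_{\ell(t)}(t)$. By (2), $\nu(V)/m\le I$.

Fix $\epsilon>0$, partition $[0,t_*]$ by points $t_j$, and put $\ell_j:=\ell(t_j)$. On $[t_j,t_{j+1}]$ we have $f_{\ell(t)}\le f_{\ell_j}$. For a fine partition, uniform continuity also gives $H_{\ell_j}(t)\le(1+\epsilon)H_{\ell(t)}(t)$ there. Therefore
$$\frac I{1+\epsilon}\overset{(a)}\le\sum_j\ln\frac{1+P_{\ell_j}(t_{j+1})}{1+P_{\ell_j}(t_j)}\overset{(b)}\le\sum_j\ln\frac{1+P_{\ell_{j+1}}(t_{j+1})}{1+P_{\ell_j}(t_j)}\overset{(c)}\le\ln2 .$$
Here $(a)$ uses $H_\ell'=wf_\ell$, and $(b)$ is Step 2. The sum in $(c)$ telescopes, and $0\le P_\ell\le1$. Hence $I\le\ln2$.

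*Step 4: strictness.* Suppose that $w$ is not constant on $(0,2t_*)$. For $t<t_*$ close to $t_*$, we then have $\int_0^t(w(u+t)-w(u))\,du>0$. Since $f_{\ell(t)}>0$ on $[0,t]$, inequality (2) is strict for these $t$, and $\nu(V)/m<I$.

Suppose instead that $w$ is constant on $(0,2t_*)$. Choose $v$ with $\|v\|=\langle e,v\rangle=1$. For $t\le t_*$, the inclusion $\mathcal B_{2t_*-t}(tv)\supseteq\mathcal B_{t_*}(t_*v)$ gives $t+\ell(t)\le2t_*$. Thus (1) is unchanged if we take $w$ constant on all of $(0,\infty)$. By rescaling $m$, we may take $w=1$ there.

Let $Z$ be uniform in $\mathcal B_1(0)$, let $\Theta=Z/\|Z\|$, and let $\Psi$ be the distribution function of $\langle e,Z\rangle$. For $\|\theta\|=1$, we have $\nu(\mathcal B_t(t\theta))=\operatorname{vol}(\mathcal B_t)\Psi(\langle e,\theta\rangle)$. Polar integration gives
$$\frac{\nu(V)}m=\mathbb E\frac{\mathbf 1\{\langle e,\Theta\rangle>0\}}{\Psi(\langle e,\Theta\rangle)}<\mathbb E\frac{\mathbf 1\{\langle e,Z\rangle>0\}}{\Psi(\langle e,Z\rangle)}=\int_{1/2}^1\frac{du}u=\ln2. \tag{3}$$
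The inequality holds because $\|Z\|<1$ almost surely and $\Psi$ is strictly increasing on $[-1,1]$. ∎

### B Proof of Proposition 1

Equation (3) gives the equality on the boundary and $c_n<\ln2$. Since $\Psi(\Theta_1)<1$ almost surely, $c_n>1/2$. Both $\sqrt n\,\Theta_1$ and $\sqrt n\,Z_1$ converge in law to a standard Gaussian. Hence $\Psi(\Theta_1)$ converges in law to a uniform variable, and $c_n\to\int_{1/2}^1du/u=\ln2$.

For the lower bound, let $\omega_n$ be the volume of the unit ball. By scaling, take $m=1$ and density $1/\omega_n$. Then $\ell(t)$ decreases from $2^{1/n}$ at $t=0$ and equals $1$ for $t\ge1$. Put $\gamma=(n-1)/2$ and $\kappa=\omega_{n-1}/\omega_n$. For $z$ at height $s$,
$$g(s):=\nu(V_\nu(z,1))=\kappa\int_0^\infty\big(\ell(t)^2-(t-s)^2\big)_+^\gamma\,dt .$$
We must show $g(s)\ge g(0)=c_n$. Let $s_0:=(2^{2/n}-1)^{1/2}\le1$.

*Case $s\ge s_0$.* Since $\ell\ge1$, we have $g(s)\ge\Psi(s_0)$. The cap $\{Z_1>s_0\}$ lies in a half-ball of radius $(1-s_0^2)^{1/2}$. Thus
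$$1-\Psi(s_0)\le\tfrac12(1-s_0^2)^{n/2}\le\tfrac12(1+s_0^2)^{-n/2}=\tfrac14,$$
and $g(s)\ge3/4>c_n$.

*Case $s<s_0$, $n=2$.* For $t\ge s$, the integrand of $g(s)$ dominates that of $g(0)$. On $[0,s]$, pair $t<s/2$ with $t'=s-t$. Since $\ell(t)\ge\ell(t')\ge1\ge t'\ge t$, concavity gives
$$\sqrt{\ell(t)^2-t'^2}+\sqrt{\ell(t')^2-t^2}\ge\sqrt{\ell(t)^2-t^2}+\sqrt{\ell(t')^2-t'^2}.$$
Integration gives $g(s)\ge g(0)$.

*Case $s<s_0$, $n\ge3$.* Now $x\mapsto x_+^\gamma$ is convex, so for $u\ge0$,
$$(\ell(u)^2-u^2)_+^\gamma-(\ell(u+s)^2-u^2)_+^\gamma\le\ell(u)^{2\gamma}-\ell(u+s)^{2\gamma}.$$
The right side integrates over $u\ge0$ to $\int_0^s(\ell^{2\gamma}-1)$. Consequently,
$$g(s)-g(0)\ge\kappa\int_0^s\Big(1-\big[\ell(t)^{2\gamma}-(\ell(t)^2-(s-t)^2)^\gamma\big]\Big)dt .$$
By convexity again, the bracket is at most $\ell(0)^{2\gamma}-(\ell(0)^2-s_0^2)^\gamma=2^{(n-1)/n}-1<1$. ∎

### C Proof of Theorem 2

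Write $\#(E)$ for the number of datapoints in $E$, and put $\rho(x,c):=\mu(V_\mu(x,cm))/m$.

**Lemma 1.** Let $0<\delta<1/4$ and $k\ge30T\delta^{-2}\ln N$. With probability at least $1-4N^{-3}$, for all $i$,
$$(1-\delta)\rho(x_i,1-2\delta)-2\delta\le R_i/k\le(1+\delta)\rho(x_i,1+3\delta)+\delta. \tag{4}$$

*Proof.* Let $E$ be a set determined by at most two datapoints, and condition on their rollouts. The other rollouts contribute to $\#(E)$ a sum $S$ of independent variables in $[0,T]$. It satisfies $|\mathbb ES-N\mu(E)|\le2T$ and $\operatorname{Var}S\le T\,\mathbb ES$. Bernstein's inequality bounds the probability that $|S-\mathbb ES|>\delta(\mathbb ES+k/2)$ by $2\exp(-\delta^2k/(6T))$. Since $\delta k\ge8T$, we have
$$|\#(E)-N\mu(E)|\le\delta(N\mu(E)+k) \tag{5}$$
except with probability $2N^{-5}$.

Apply (5) to the open and closed balls of radius $\|x_j-x_i\|$ about $x_j$, for all $i\ne j$. Apply it also to $V_\mu(x_i,(1-2\delta)m)$ and $V_\mu(x_i,(1+3\delta)m)$. These are $2N^2$ sets.

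If $x_j\in V_\mu(x_i,(1-2\delta)m)$, the closed ball contains at most $k$ points, so $x_i$ is a neighbor of $x_j$. Conversely, if $x_i$ is a neighbor of $x_j$, the open ball contains at most $k$ points. Its mass is then at most $m(1+\delta)/(1-\delta)\le(1+3\delta)m$. Hence
$$\#\big(V_\mu(x_i,(1-2\delta)m)\big)-1\le R_i\le\#\big(V_\mu(x_i,(1+3\delta)m)\big),$$
and (5) gives (4). ∎

We next localize the reverse neighborhoods. For $x\in\overline\Omega$ and small $t$, the ball $\mathcal B_t(x)$ contains a ball of radius $c't$ on which $d\ge c't$, with $c'>0$ independent of $x$ and $t$. This holds for every bounded Lipschitz domain. By Assumption 2, there is $c_0>0$ with
$$\mu(\mathcal B_t(x))\ge c_0t^nw(t). \tag{6}$$
Fix $C\ge1$ with $c_0C^n\ge4$. For small $m$, every ball of radius $Cr$ centered in $\overline\Omega$ has mass at least $4m$. Therefore
$$V_\mu(x,2m)\cap\Omega\subseteq\mathcal B_{Cr}(x). \tag{7}$$

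**Lemma 2.** Consider sequences $m\to0$, $z_m\in\overline\Omega$, and $c^{(m)}\to c\in(0,2)$. Put $\rho_m:=\rho(z_m,c^{(m)})$.

(a) If $d(z_m)/r\to\infty$, then $\rho_m\to c$.

(b) If $d(z_m)/r\to s<\infty$, there are a monotone half-space measure $\nu$ and a point $z$ in its closed half-space such that, along a subsequence,
$$\nu(V_\nu(z,c'))\le\liminf\rho_m\le\limsup\rho_m\le\nu(V_\nu(z,c))\qquad\text{for all }0<c'<c.$$
If $s=0$, then $z=0$. If $w$ is constant, then $\nu$ has constant density on its half-space.

*Proof.* (a) We have $p/p(z_m)\to1$ uniformly on $\mathcal B_{2Cr}(z_m)$. For $y\in\mathcal B_{Cr}(z_m)$, the balls of radius $\|y-z_m\|$ about $y$ and about $z_m$ thus have mass ratio tending uniformly to one. By (7), the part of the reverse neighborhood in $\Omega$ lies between two balls about $z_m$ of mass $(c+o(1))m$.

(b) Let $b_m$ be a boundary point nearest to $z_m$. Pass to a subsequence along which $b_m\to b$ and $\tilde z_m:=(z_m-b_m)/r\to z$. Let $e$ be the inward normal at $b$, scaled so that $\|e\|_\star=1$. On bounded sets, $(\Omega-b_m)/r$ is eventually squeezed between the half-spaces $\{\langle e,y\rangle>\pm\epsilon\}$, for each $\epsilon>0$. Hence $d(b_m+ry)/r\to\langle e,y\rangle_+$ and $\langle e,z\rangle\ge0$.

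The functions $t\mapsto\ln(w(r\exp t)/w(r))$ are nondecreasing and $\beta$-Lipschitz, and they vanish at $0$. By Arzelà–Ascoli, along a further subsequence, $w(rt)/w(r)$ converges locally uniformly on $(0,\infty)$ to a positive nondecreasing function $w_\infty$.

The measure $\mu_m(E):=\mu(b_m+rE)/m$ has density $p(b_m+ry)/w(r)$, which is at most $(\max p_0)\max\{1,\|y\|^\beta\}$. This density converges almost everywhere to $p_0(b)w_\infty(\langle e,y\rangle)\mathbf 1\{\langle e,y\rangle>0\}$, which defines $\nu$. By dominated convergence, for every $y$,
$$\mu_m(\mathcal B_{\|y-\tilde z_m\|}(y))\to\nu(\mathcal B_{\|y-z\|}(y)).$$
Thus each $y\in V_\nu(z,c')$ eventually belongs to $V_{\mu_m}(\tilde z_m,c^{(m)})$, and each $y\notin V_\nu(z,c)$ eventually does not. Fatou's lemma gives the lower bound. Its reverse form gives the upper bound, since (7) confines the mass to a bounded set. ∎

*Statements 1 and 2.* Suppose first that $\tau>\ln2$. Choose $\delta\in(0,1/4)$, depending only on $\tau$, with
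$$(1+\delta)(1+3\delta)\ln2+\delta<\tau<(1-\delta)(1-2\delta)-2\delta,$$
and set $K=30\delta^{-2}$.

There is $A$ such that, for small $m$, the left side of (4) exceeds $\tau$ wherever $d\ge Ar$. Otherwise a sequence of counterexamples would contradict Lemma 2(a). Likewise, Lemma 2(b) with $s=0$ and Theorem 1 give $a\in(0,1]$ such that, for small $m$, the right side of (4) is below $\tau$ wherever $d\le ar$. Lemma 1 now gives both statements.

For $\tau=\ln2$, we must again find $\delta$ and $a$ with this last property. If none existed, there would be sequences $\delta\to0$, $m\to0$, and $d(z_m)/r\to0$ with $(1+\delta)\rho(z_m,1+3\delta)+\delta\ge\ln2$. This contradicts Lemma 2(b) with $c=1$, because Theorem 1 is strict. The right side of (4) increases with $\delta$, so we may shrink $\delta$ to handle the left side as before.

*Statement 3.* A rollout meets a fixed set with probability at least $1/T$ times its expected number of points there. A fixed set of mass at least $m$ is therefore empty with probability at most $\exp(-k/T)\le N^{-K}$.

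Fix an integer $J\ge1/(c_0a^{n+\beta})$. Since $n\ge2$, within distance $O(Jr)$ of any $b\in\partial\Omega$ there are $J$ boundary points at mutual distances above $2r$. The balls of radius $ar$ about them are disjoint and lie in $\{d\le ar\}$. By (6), their union has mass at least $m$. By statement 1, any datapoint in this union is labeled.

Apply the emptiness bound to these unions, for $b$ in an $r$-net of $\partial\Omega$. Apply it also to $\mathcal B_{Cr}(x)$, for $x$ in an $r$-net of $\overline\Omega$. The nets can be chosen with $O(r^{-n})=O(w(r)/m)=O(N)$ points. A union bound proves statement 3 after enlarging $A$. The total failure probability is below $1/N$ for large $N$.

*Lipschitz domains.* Let $\tau>\ln2$. Statement 2 did not use the $C^1$ property. By Rademacher's theorem, the boundary graphs are differentiable at a dense set of points $b$. At such a point, the proof of Lemma 2(b) applies with $b_m=b$ whenever $\|z_m-b\|=o(r)$. Hence, on the event (4), all datapoints in some ball $\mathcal B_{a_br}(b)$ are labeled for small $m$. By (6) and $k\to\infty$, this ball contains a datapoint with probability tending to one. For each $\epsilon>0$, finitely many such $b$ form an $\epsilon$-net of $\partial\Omega$, which proves enclosure. ∎

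### D Proof of Theorem 3

Here $w=1$ and $r=m^{1/n}$.

*(a)* For $c_n<\tau<1$, repeat the proof of Theorem 2 with the equality in Proposition 1 in place of Theorem 1. For $\tau<c_n$, Lemma 2 and Proposition 1 give $\liminf_{m\to0}\inf_{x\in\overline\Omega}\rho(x,c)\ge c\,c_n$ for each $c\in(0,2)$. Lemma 1 with small $\delta$ then gives $R_i>\tau k$ for all $i$.

*(b)* By compactness, it suffices to show that each open ball $O$ with $\overline O\subset\Omega$ contains a labeled point with probability tending to one.

We use the bound $d_{\rm TV}(\mathrm{Bin}(M,\epsilon),\mathrm{Poi}(M\epsilon))\le\epsilon$ from [13]. It implies that, on a set of mass $\epsilon$, a sample of $N$ or $N-2$ independent points is within total variation distance $3\epsilon$ of a Poisson process with intensity $N\mu$.

*Case 1.* By (5), with probability tending to one every ball $\mathcal B_{Cr}(x_j)$ contains more than $k$ points. Neighbors are then at most $Cr$ apart, and Markov's inequality gives
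$$\sum_{x_i\in O}R_i\le k\,\#(O\oplus\mathcal B_{Cr}(0))=k\,\#(O)+O_{\mathbb P}(kNr).$$
Since $kr\to0$ and $\#(O)/N\to\mu(O)>0$, some $x_i\in O$ has $R_i<k+1$.

*Case 2.* Partition the annulus $\{r\le|y-z|\le1.1r\}$ into cells of positive volume and diameter at most $r/2$, by scaling one fixed finite partition. Call $z$ *good* if each cell contains exactly $k+1$ datapoints, and the open ball of radius $r$ about $z$ contains a single datapoint $x_i$, which satisfies $|x_i-z|\le r/10$.

If $z$ is good, every other datapoint has the form $y=z+t\theta$ with $t\ge r$ and $|\theta|=1$. The points in the cell of $z+r\theta$ are within $t-r/2<|y-x_i|$ of $y$. Thus $R_i=0$.

Under the Poisson process, the relevant counts are independent with means proportional to $k$. So $z$ is good with probability at least $\exp(-C'k)$, for a constant $C'$. Place $\lceil m^{-1/2}\rceil$ disjoint balls of radius $1.1r$ in $O$. Their total mass tends to zero, so the Poisson approximation applies. If $c<1/(2C')$, then $m^{-1/2}\exp(-C'k)\to\infty$, and some center is good with probability tending to one.

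*Case 3.* Choose $D\to\infty$ with $D^nm\to0$, and condition on $x_1=x$ and $x_2=x'$ for distinct $x,x'\in\Omega$.

If $|y-x|\ge Dr$, the open ball of radius $|y-x|$ about $y$ contains one of the balls $\mathcal B_{Dr/2}(x+Dr\theta)$, where $\theta$ ranges over a fixed finite $1/4$-net of the sphere. Each has expected count of order $kD^n$. With probability tending to one, all of them contain more than $k$ points, and no such $y$ contributes to $R_1$. The remaining contribution is a function of the data in $\mathcal B_{2Dr}(x)$. The same holds for $R_2$.

By the Poisson approximation and translation invariance, $(R_1,R_2)$ is within total variation distance $o(1)$ of two independent variables with a common distribution function $Q_N$. This function does not depend on $x$ or $x'$. We integrate over $x,x'$ by dominated convergence and compute two moments. For every open $E\subseteq\Omega$ and all deterministic $j_N$, this gives
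$$\frac1N\sum_i\mathbf 1\{x_i\in E,\ R_i\le j_N\}-\mu(E)Q_N(j_N)\to0\quad\text{in }L^2. \tag{8}$$
Let $j_N$ be the smallest integer with $Q_N(j_N)\ge\xi/2$. Applying (8) to $\Omega$ and $j_N-1$ shows that $\eta\ge j_N$ with probability tending to one. Applying it to $O$ and $j_N$ then yields a labeled point in $O$. ∎

### E Proof of Proposition 2

All expansions below are uniform for $x$ in compact subsets of $\Omega$. For $|\theta|=1$, put $a_1=\langle\nabla p,\theta\rangle/p$, $a_2=\theta^\top\nabla^2p\,\theta/p$, and $a_3=\operatorname{tr}\nabla^2p/p$, evaluated at $x$. Taylor's formula gives
$$\mu(\mathcal B_t(x+t\theta))=\omega_npt^n\Big[1+a_1t+\Big(\frac{a_2}2+\frac{a_3}{2(n+2)}\Big)t^2+O(t^3)\Big],$$
$$n\omega_n\int_0^tp(x+s\theta)s^{n-1}ds=\omega_npt^n\Big[1+\frac{na_1}{n+1}t+\frac{na_2}{2(n+2)}t^2+O(t^3)\Big].$$
The balls in the first line increase with $t$. Thus $V_\mu(x,m)$ is star-shaped, and its radius in direction $\theta$ is the $t$ at which the first line equals $m$. Defining $\ell$ by $\omega_np\ell^n=m$, this radius is $\ell(1-a_1\ell/n+O(\ell^2))$. At this radius, the second line divided by the first is
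$$1-\frac{a_1\ell}{n+1}+\Big(\frac{a_1^2}n-\frac{a_2}{n+2}-\frac{a_3}{2(n+2)}\Big)\ell^2+O(\ell^3).$$
Averaging over $\theta$ yields
$$\rho(x,1)=1+\Big(\frac{|\nabla p|^2}{n^2p^2}-\frac{a_3}{2n}\Big)\ell^2+O(\ell^3).$$

For the Gaussian, the middle term is $m^{2/n}\psi(|x|^2)$, where $\psi(s)$ is a positive multiple of $\exp(s/n)(n^2-(n-2)s)$. Its derivative has the sign of $2n-(n-2)s$, so $\psi$ is strictly increasing on $[0,b^2]$.

Apply Lemma 1 with $\delta=(30T\ln N/k)^{1/2}=o(m^{2/n})$, and use the expansion at the masses $(1-2\delta)m$ and $(1+3\delta)m$. For each $\epsilon'>0$, with probability tending to one,
$$R_i/k=1+m^{2/n}\big(\psi(|x_i|^2)+o(1)\big)\qquad\text{uniformly over }|x_i|\le b-\epsilon'.$$
Also, $\#(E)/N\to\mu(E)$ in probability for each fixed set $E$.

Suppose that a point with $|x_i|\le b_\xi-\epsilon$ is unlabeled. Then so are all points with $b_\xi-\epsilon/2\le|x_j|\le b-\epsilon'$. For small $\epsilon'$, fewer than $\xi N$ points remain, contradicting the quota.

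Suppose that a point with $b_\xi+\epsilon\le|x_i|\le b-\epsilon$ is labeled. Then all points in $\mathcal B_{b_\xi+\epsilon/2}(0)$ have counts at most $\eta-1$. There are more than $\xi N$ of them, contradicting the minimality of $\eta$. ∎

### F Proof of Theorem 4

Work on the event of Theorem 2, with $N$ so large that $Ar\le\sigma/2$ and
$$LAr<\min\{\gamma_{\rm safe},\ \gamma_{\rm unsafe}/2,\ \gamma_{\rm dyn}-L\Delta_X\}.$$

(a) If $x\in\overline\Omega$ and $d(x)<\gamma_{\rm unsafe}/(2L)$, then $x$ is within $d(x)+Ar$ of $Z_{\mathcal N}$. Hence $h(x)\le-\gamma_{\rm unsafe}+L(d(x)+Ar)<0$.

If $d(x)\ge\sigma+2Ar$, choose $x_i$ within $Ar$ of $x$. Then $d(x_i)\ge\sigma+Ar$, so $\operatorname{dist}(x_i,Z_{\mathcal N})\ge\sigma$. Hence $h(x)\ge\gamma_{\rm safe}-LAr>0$.

(b) Let $x\in\Omega$ and $\hat x=\hat X(Y(x))$, and choose $x_i$ within $Ar$ of $x$. Then
$$q(\hat x,u_i)\ge\gamma_{\rm dyn}-L(Ar+\Delta_X)>0.$$
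For any $u$ with $q(\hat x,u)\ge0$, regularity gives $B(x,u)\ge B(\hat x,u)-L\Delta_X\ge0$. The model error bounds then give $\dot h\ge-\alpha(h)$ at almost every time while the solution is in $\Omega$. Since $\dot h>0$ whenever $h<0$, the value of $h$ cannot become negative. The solution thus stays in $\mathcal C$ as long as it stays in $\Omega$. By (a), $\mathcal C$ is a compact subset of $\Omega$, so the solution never leaves.

For the last claim, each labeled point is within $Ar$ of $\partial\Omega$. It therefore has $h\le-2\gamma_{\rm unsafe}+LAr\le-\gamma_{\rm unsafe}$. Each datapoint at distance at least $\sigma$ from $Z_{\mathcal N}$ has $d\ge\sigma-Ar\ge\sigma/2$, and hence $h\ge\gamma_{\rm safe}$. ∎
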